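# Outer approximation of monotone variational inequalities with a box and n − 1 constraints per subproblem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a monotone variational inequality in $\mathbb R^n$ whose feasible set is given by a family of convex constraints with finite supremum. We assume that weak (Minty) solutions are solutions, which is true under the hypotheses of Burachik and Lopes. We give an outer approximation scheme in which the operator occurs only in subproblems over a box and at most $n-1$ of the constraints, or their linearizations. If the solution set is nonempty and bounded, the iterates are bounded and approach it. If it is nonempty and Slater's condition holds, a regularized version converges to the least-norm solution. For methods that see the operator only through such subproblems, the number $n-1$ cannot be lowered. With $n$ constraints, $O(n\log(1/\varepsilon))$ subproblems give a small accuracy $\varepsilon$ on the unit box, whatever the data. This is optimal up to a factor $O(\log n)$ among deterministic, unregularized methods of this kind. We also show that the iterates of the Burachik–Lopes scheme can diverge under its own hypotheses.

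**Mathematical subject classification:** 47H05, 47J20, 90C34, 90C60.

**Key words:** monotone operators, outer approximation, constraint dropping, semi-infinite programs, lower bounds.

## 1 Introduction

Let $T:\mathbb R^n\rightrightarrows\mathbb R^n$ be monotone and let $\Omega\subset\mathbb R^n$ be nonempty, closed and convex. The problem $VIP(T,\Omega)$ asks for $x^*\in\Omega$ and $u^*\in T(x^*)$ with

$$\langle u^*,x-x^*\rangle\ge0\quad\forall x\in\Omega. \tag{1.1}$$

Its solution set is written $S^*$. We are concerned with feasible sets

$$\Omega=\{x\mid g(x,y)\le0\ \ \forall y\in Y\},\tag{1.2}$$

where each $g(\cdot,y):\mathbb R^n\to\mathbb R$ is convex. We put $G(x):=\sup_{y\in Y}g(x,y)$.

Burachik and Lopes [4] adapted the method of Blankenship and Falk [3] to (1.1)–(1.2). Their scheme (OAS) solves the variational inequality under finitely many of the constraints, adds a nearly most violated one, and repeats. They take $Y$ compact, $g$ continuous and $T$ maximal monotone, and assume:

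$(H_0)$ $\Omega\subset D(T)$, and $S^*$ is nonempty and compact;

$(H_1)$ $T$ is paramonotone, is pseudomonotone in Browder's sense, and has a closed convex domain $D(T)$.

Their main theorem [4, Theorem 3.5] states that all accumulation points of the iterates lie in $S^*$. The subproblems are presumed solvable, and their size grows without bound. The paper closes by proposing the study of linearized constraints and of constraint dropping.

For optimization problems, dropping rules go back to [11, 14]; see [2] for a recent one. Burachik, Lopes and Svaiter [5] study outer approximation for variational inequalities in reflexive spaces, using a coercive approximation of the operator when boundedness and coerciveness fail. Other methods evaluate $T$, or call a gap oracle, instead of solving relaxed variational inequalities. They include [10] (strongly monotone Lipschitz operators), [17] (bounded sets with interior), [22] (compact base set, constraints concave in $y$, multipliers) and [8] (a known Slater point). We know of no earlier work that determines how many constraints the relaxed variational inequalities must contain.

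Our aim is to answer this question while strengthening the theorem of [4]. We assume only that $G$ is finite, that $T$ is monotone, and that weak solutions are solutions. These conditions follow from those of [4]. The results are as follows.

* We give a scheme in which $T$ occurs only in subproblems with a box and at most $n-1$ constraints, which may be linearized. These subproblems always have weak solutions. If $S^*$ is nonempty and bounded, the iterates are bounded and approach $S^*$. If $S^*\neq\emptyset$ and Slater's condition holds, regularization gives convergence to the least-norm solution (Theorem 3.6).
* No method that sees $T$ only through such subproblems can work with $n-2$ constraints (Proposition 4.1).
* The number of subproblems needed for a given accuracy on a given box is logarithmic in the accuracy, with a bound independent of $T$ and $g$ (Lemma 3.5). With $n$ constraints, the unit box and high accuracy, the bound is optimal up to a factor $O(\log n)$ among deterministic, unregularized methods of this kind (Theorem 4.2).
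* The proof in [4] asserts that the iterates of (OAS) are bounded. This can fail, and then the theorem of [4] says nothing (Example 4.3).

The scheme separates two tasks. Linear programs, which do not involve $T$, select the constraints. The results of the small variational inequalities are then combined by averaging. Averaging relaxed solutions is the idea behind the constraint aggregation of Ermoliev, Kryazhimskii and Ruszczyński [9]. We also use the centroid method [16, 19] and the recovery of a convex combination from a cutting plane run, as in [6, 12, 17].

Section 2 collects the tools and assumptions. Section 3 presents the scheme and its convergence. Section 4 contains the lower bounds and the counterexample.

## 2 Theoretical preliminaries

### 2.1 Monotone operators and weak solutions

Monotonicity of $T$ means that $\langle u-v,x-z\rangle\ge0$ whenever $u\in T(x)$ and $v\in T(z)$. A monotone $T$ is *paramonotone* if equality here forces $u\in T(z)$ and $v\in T(x)$. The normal cone operator of $\Omega$ is denoted by $N_\Omega$.

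**Definition 2.1.** A point $z\in\Omega$ is a *weak solution* of $VIP(T,\Omega)$ if $\langle u,z-x\rangle\le0$ for all $x\in\Omega$ and $u\in T(x)$.

The set $S_w$ of weak solutions is closed and convex, and monotonicity gives $S^*\subset S_w$. Part (i) below is Minty's classical argument. Part (ii) uses an argument from [15].

**Proposition 2.2.** *We have $S_w=S^*$ in each of the following cases:*

(i) *$T+N_\Omega$ is maximal monotone;*

(ii) *$T$ is paramonotone and $(H_0)$ holds.*

**Proof.** Let $z\in S_w$.

(i) For $x\in\Omega$, $u\in T(x)$ and $\nu\in N_\Omega(x)$ we have $\langle u+\nu,x-z\rangle\ge0$. Maximality gives $0\in(T+N_\Omega)(z)$, that is, $z\in S^*$.

(ii) Take $x^*,u^*$ as in (1.1). For $t\in(0,1)$ let $x_t=z+t(x^*-z)$ and $u_t\in T(x_t)$. From $\langle u_t,z-x_t\rangle\le0$ we get $\langle u_t,x_t-x^*\rangle\le0$. Hence

$$0\le\langle u^*,x_t-x^*\rangle\le\langle u_t,x_t-x^*\rangle\le0 .$$

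Paramonotonicity gives $u^*\in T(x_t)$. Also $\langle u^*,x-x_t\rangle=\langle u^*,x-x^*\rangle\ge0$ for $x\in\Omega$, so $x_t\in S^*$. Since $S^*$ is closed, $z\in S^*$. □

For a nonempty compact convex set $C$ and $\lambda\ge0$, our subproblem is

$$P(C,\lambda):\qquad\text{find } z\in C\text{ with }\ \langle u+\lambda z,z-x\rangle\le0\quad\forall x\in C,\ u\in T(x).$$

By monotonicity, every solution of $VIP(T+\lambda\,\mathrm{Id},C)$ solves $P(C,\lambda)$. The next result shows that $P(C,\lambda)$ is always solvable.

**Proposition 2.3** (Debrunner and Flor [7]). *Let $T$ be monotone, let $C\subset\mathbb R^n$ be nonempty, compact and convex, and let $\varphi:C\to\mathbb R^n$ be continuous. Then some $z\in C$ satisfies $\langle u+\varphi(z),z-x\rangle\le0$ for all $x\in C$ and $u\in T(x)$.*

Write $X_r=[-r,r]^n$ and

$$M(r,\lambda):=\{z\in X_r\mid\langle u+\lambda z,z-x\rangle\le0\ \ \forall x\in\Omega\cap X_r,\ u\in T(x)\}.\tag{2.1}$$

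This set is convex, because each inequality is convex in $z$. It contains every solution of $P(C,\lambda)$ whenever $\Omega\cap X_r\subset C\subset X_r$.

### 2.2 Cuts through the centroid

**Lemma 2.4.** *Let $W_0\subset\mathbb R^n$ be a convex body. For $j=1,\dots,N$ let $W_j=W_{j-1}\cap H_j$, where $H_j$ is a closed half-space whose boundary contains the centroid of $W_{j-1}$. If $W_N$ contains a translate of $\theta W_0$ with $0<\theta<1$, then $N\le2.2\,n\ln(1/\theta)$.*

**Proof.** Grünbaum's inequality [13] states that $\operatorname{vol}W_j\le(1-1/e)\operatorname{vol}W_{j-1}$. Hence $\theta^n\le(1-1/e)^N$, and $-1/\ln(1-1/e)<2.2$. □

### 2.3 Assumptions

We work with a nonempty $\Omega$ of the form (1.2) and two assumptions:

$(A_0)$ $G(x)<\infty$ for every $x\in\mathbb R^n$;

$(A_1)$ $T$ is monotone and $S_w=S^*$.

Under $(A_0)$ the function $G$ is convex and continuous. No topology on $Y$ is needed.

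The hypotheses of [4] imply $(A_0)$, and they imply $(A_1)$ by Proposition 2.2(ii). By Proposition 2.2(i) and Rockafellar's sum theorem [20], $(A_1)$ also holds for every maximal monotone $T$ with $\operatorname{ri}D(T)\cap\operatorname{ri}\Omega\ne\emptyset$. This covers the saddle-point operators of finite convex–concave functions, which in general violate $(H_1)$.

## 3 Outer approximation algorithm

Fix $r\ge1$, $\varepsilon\in(0,1]$ and $\lambda\ge0$. We use the following notation.

* $\Delta=2r\sqrt n$ is the diameter of $X_r$.
* A *cut* at $(c,y)$ is an affine function $\ell(x)=g(c,y)+\langle v,x-c\rangle$ with $v\in\partial_xg(c,y)$. Thus $\ell\le g(\cdot,y)\le G$. We write $y_\ell=y$.
* For a finite set $L$ of cuts, $Q(L)=\{x\in X_r\mid\ell(x)\le0\ \forall\ell\in L\}$.
* $C(L)$ is either $Q(L)$ or $\{x\in X_r\mid g(x,y_\ell)\le0\ \forall\ell\in L\}$, at the user's choice.

In both cases

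$$\Omega\cap X_r\subset C(L)\subset Q(L).\tag{3.1}$$

The first procedure selects constraints and does not involve $T$.

**Procedure A** (input: $a\in\mathbb R^n$ with $\|a\|\le1$). Start with $W=X_r$, $L=\emptyset$ and $p$ undefined.

A1. Let $c$ be the centroid of $W$. Solve the *auxiliary problem*: find $y\in Y$ with $g(c,y)+\varepsilon/2\ge G(c)$.

A2. If $g(c,y)>\varepsilon/2$, add to $L$ a cut $\ell$ at $(c,y)$ and set $H=\{x\mid\ell(x)\le\ell(c)\}$. Otherwise set $p=c$ and $H=\{x\mid\langle a,x-c\rangle\ge0\}$.

A3. Find $q$ maximizing $\langle a,\cdot\rangle$ over $Q(L)$. If $p$ is defined and $\langle a,q-p\rangle\le\varepsilon/2$, go to A4. Otherwise replace $W$ by $W\cap H$ and return to A1.

A4. Write $a$ as a nonnegative combination of linearly independent gradients of constraints of $Q(L)$ that are active at $q$, box constraints included. Delete from $L$ the cuts that are not used. Return $(p,q,L)$.

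Step A4 is possible by linear programming duality and Carathéodory's theorem. The second procedure is the only place where $T$ occurs.

**Procedure B** (input: $q$ and $L$ from Procedure A).

B1. If $|L|\le n-1$, return a solution of $P(C(L),\lambda)$.

B2. If $L=\{\ell_1,\dots,\ell_n\}$, find a solution $v^i$ of $P(C(L\setminus\{\ell_i\}),\lambda)$ for each $i$. If $\operatorname{conv}\{v^1,\dots,v^n\}$ meets $Q(L)$, return a point of the intersection. Otherwise return $q$.

**Reduced Outer Approximation Scheme (ROAS).** Choose sequences $r_k\ge1$, $\varepsilon_k\in(0,1]$ and $\lambda_k\ge0$ with $r_k\to\infty$, $\varepsilon_k\to0$ and $\lambda_k\to0$. Iteration $k$ uses $(r,\varepsilon,\lambda)=(r_k,\varepsilon_k,\lambda_k)$ and runs as follows.

Step 0. Let $E_1$ be the closed unit ball and set $j=1$.

Step 1. Let $a_j$ be the centroid of $E_j$. Apply Procedure A to $a_j$, obtaining $(p_j,q_j,L_j)$.

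Step 2. Apply Procedure B to $(q_j,L_j)$, obtaining $x_j$. Set $w_j=x_j-p_j$.

Step 3. Find convex weights $t_1,\dots,t_j$ minimizing $\|\sum_it_iw_i\|$. If the minimum is at most $\varepsilon$, set $z^k=\sum_it_ip_i$ and end the iteration.

Step 4. Set $E_{j+1}=\{a\in E_j\mid\langle a-a_j,w_j\rangle\ge0\}$, increase $j$ by one, and return to Step 1.

**Remark 3.1.** If an empty set $Q(L)$ or $C(L)$ is met, we declare the iteration *void*, set $z^k=0$ and pass to the next one. By (3.1) this requires $\Omega\cap X_{r_k}=\emptyset$, so only finitely many iterations are void.

**Remark 3.2.** In the *$n$-constraint variant*, Procedure B always returns a solution of $P(C(L),\lambda)$. The results of this section hold for this variant as well, with $n$ constraints per subproblem in place of $n-1$.

We first analyze the two procedures.

**Lemma 3.3.** *Assume $(A_0)$ and let $V=\max\{\Delta,\max_{X_r}G\}$. Procedure A solves at most $1+2.2\,n\ln(2V/\varepsilon)$ auxiliary problems. Unless the iteration is void, its output satisfies $p\in X_r$, $G(p)\le\varepsilon$, $q\in Q(L)$, $|L|\le n$ and*

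$$\langle a,x-p\rangle\le\varepsilon/2\quad\forall x\in Q(L).\tag{3.2}$$

*If $|L|=n$, then $q$ is the only common zero of the cuts in $L$.*

**Proof.** Whenever the procedure returns to A1, $H$ is a proper half-space with $c$ on its boundary. Indeed, a cut with zero gradient would be a positive constant and would make $Q(L)$ empty. If $a=0$, the test in A3 succeeds as soon as $p$ is defined. Note also that $\langle a,p\rangle$ never decreases, because later centroids lie in all earlier half-spaces.

Consider $p,q,L$ at the $N$-th return to A1. Put $\theta=\varepsilon/(2V)$ and $W'=(1-\theta)q+\theta X_r\subset X_r$. Let $x\in W'$. If $\ell\in L$ was generated at $c$, then

$$\ell(x)\le(1-\theta)\ell(q)+\theta V\le\varepsilon/2<\ell(c).$$

If $p$ is defined, the failure of the test in A3 gives

$$\langle a,x\rangle\ge\langle a,q\rangle-\theta\Delta\ge\langle a,q\rangle-\varepsilon/2>\langle a,p\rangle .$$

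So $W'$ lies in all $N$ half-spaces, and Lemma 2.4 gives the bound.

The inequality $G(p)\le\varepsilon$ follows from A1 and A2. The representation of $a$ in A4 shows that $q$ still maximizes $\langle a,\cdot\rangle$ over $Q(L)$ after the deletion, which gives (3.2). The retained cuts vanish at $q$ and have independent gradients, which gives the remaining claims. □

The next lemma is what saves the $n$-th constraint. For programs with unique solutions, it reflects the familiar fact that a constraint violated by the relaxed solution must be active; see [21]. Without uniqueness we use an argument from the theory of M-matrices [1].

**Lemma 3.4.** *Let $T$ be monotone. Unless the iteration is void, Procedure B returns a point of $M(r,\lambda)\cap Q(L)$.*

**Proof.** Write $M=M(r,\lambda)$. By (3.1), all subproblem solutions lie in the convex set $M$. So we need only treat the case in which $|L|=n$ and $\operatorname{conv}\{v^1,\dots,v^n\}$ misses $Q(L)$. We must show that $q\in M$.

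Let $Z$ be the matrix with entries $Z_{ji}=\ell_j(v^i)$. Then $Z_{ji}\le0$ for $j\ne i$. No nonzero $\mu\ge0$ satisfies $Z\mu\le0$, since otherwise $\sum_i\mu_iv^i/\sum_i\mu_i$ would lie in $Q(L)$.

By Proposition 2.3, $P(Q(L),\lambda)$ has a solution $v^0\in M\cap Q(L)$. The procedure does not compute this point. Put $b_j=-\ell_j(v^0)\ge0$. The polyhedron $\{\mu\ge0\mid Z\mu\le b\}$ contains $0$ and has trivial recession cone, so it is compact. Let $\mu$ maximize $\sum_i\mu_i$ over it.

If $(Z\mu)_j<b_j$ for some $j$, we could increase $\mu_j$ slightly, because doing so does not increase the other components of $Z\mu$. Hence $Z\mu=b$. Consequently every $\ell_j$ vanishes at

$$\frac{v^0+\sum_i\mu_iv^i}{1+\sum_i\mu_i}\in M .$$

By Lemma 3.3 this point is $q$. □

We now bound the work in one iteration. Put

$$N(r,\varepsilon):=1+2.2\,n\ln\big(2+4r\sqrt n/\varepsilon\big).$$

**Lemma 3.5.** *Assume $(A_0)$ and let $T$ be monotone. Iteration $k$ of (ROAS) solves at most $nN(r_k,\varepsilon_k)$ subproblems, each with at most $n-1$ constraints besides the box. The $n$-constraint variant solves at most $N(r_k,\varepsilon_k)$ subproblems.*

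*If the iteration is not void, there is $\bar x^k\in M(r_k,\lambda_k)$ with $\|z^k-\bar x^k\|\le\varepsilon_k$, and*

$$G(z^k)\le\varepsilon_k,\qquad\langle u,z^k-x\rangle\le\varepsilon_k\|u\|+\tfrac{\lambda_k}4\|x\|^2\quad\forall x\in\Omega\cap X_{r_k},\ u\in T(x).\tag{3.3}$$

**Proof.** Lemmas 3.3 and 3.4 give $\langle a_i,w_i\rangle\le\varepsilon/2$ and $\|w_i\|\le\Delta$ for each $i$.

Suppose the test in Step 3 fails $N$ times. Let $\bar w$ be the least-norm point of $\operatorname{conv}\{w_1,\dots,w_N\}$ and put $a^*=\bar w/\|\bar w\|$. Then $\langle a^*,w_i\rangle\ge\|\bar w\|>\varepsilon$ for $i\le N$. In particular $w_i\ne0$. Take $\theta=\varepsilon/(2\Delta+2\varepsilon)$. Every $a\in(1-\theta)a^*+\theta E_1$ lies in $E_1$ and satisfies

$$\langle a,w_i\rangle\ge(1-\theta)\varepsilon-\theta\Delta=\varepsilon/2\ge\langle a_i,w_i\rangle\qquad(i\le N).$$

So $E_{N+1}$ contains a translate of $\theta E_1$, and Lemma 2.4 gives $N+1\le N(r,\varepsilon)$. Each pass through Step 2 uses at most $n$ subproblems, or one in the variant. This proves the counts.

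With the final weights put $\bar x^k=\sum_it_ix_i$. By convexity, $\bar x^k\in M(r,\lambda)$ and $G(z^k)\le\varepsilon$. Step 3 gives $\|z^k-\bar x^k\|\le\varepsilon$. Finally, for $x\in\Omega\cap X_r$ and $u\in T(x)$, (2.1) gives

$$\langle u,\bar x^k-x\rangle\le\lambda\langle\bar x^k,x-\bar x^k\rangle\le\lambda\|x\|^2/4,$$

and (3.3) follows. □

We can now prove the main result. It holds for every choice of subproblem solutions, and parts (a) and (b) allow $\lambda_k\equiv0$.

**Theorem 3.6.** *Assume $(A_0)$ and $(A_1)$. Then (ROAS) is well defined, each of its subproblems has at most $n-1$ constraints besides the box, and the following hold.*

(a) *Every accumulation point of $\{z^k\}$ solves $VIP(T,\Omega)$.*

(b) *If $S^*$ is nonempty and bounded, then $\{z^k\}$ is bounded and $\operatorname{dist}(z^k,S^*)\to0$.*

(c) *Suppose that $S^*\ne\emptyset$, that $G(\hat x)<0$ for some $\hat x$, that $\lambda_k>0$, and that $\varepsilon_k/\lambda_k\to0$. Then $\{z^k\}$ converges to the least-norm element of $S^*$.*

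**Proof.** The first assertions follow from Proposition 2.3 and Lemmas 3.3–3.5. We discard the finitely many void iterations.

(a) Let a subsequence converge to $z$. By (3.3) and continuity, $G(z)\le0$. Fix $x\in\Omega$ and $u\in T(x)$. Since $x\in X_{r_k}$ for large $k$, (3.3) gives $\langle u,z-x\rangle\le0$. Thus $z\in S_w=S^*$. This argument applies to any sequence satisfying (3.3).

(b) Fix $x^*\in S^*$ and $R>\sup_{x\in S^*}\|x-x^*\|$. Suppose that $\|z^k-x^*\|\ge R$ for infinitely many $k$. For these $k$, let $\tilde z^k$ be the point of the segment $[x^*,z^k]$ at distance $R$ from $x^*$.

The inequalities (3.3) define a convex set containing both $x^*$ and $z^k$, so they hold for $\tilde z^k$. By the proof of (a), an accumulation point of $\{\tilde z^k\}$ is a solution at distance $R$ from $x^*$. This contradicts the choice of $R$. Hence $\{z^k\}$ is bounded, and (a) gives $\operatorname{dist}(z^k,S^*)\to0$.

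(c) The set $S^*=S_w$ is closed and convex. Let $x^*$ be its least-norm element, take $u^*$ as in (1.1), and put $s=-G(\hat x)$. By convexity of $G$,

$$z^k+\frac{\varepsilon_k}{\varepsilon_k+s}(\hat x-z^k)\in\Omega .$$

Therefore $\operatorname{dist}(\bar x^k,\Omega)\le\kappa\varepsilon_k(1+\|\bar x^k\|)$ for a constant $\kappa$ depending only on $\hat x$ and $s$.

For large $k$ we have $x^*\in X_{r_k}$. Using (2.1), and then (1.1) at the projection of $\bar x^k$ onto $\Omega$, we obtain

$$\lambda_k\langle\bar x^k,\bar x^k-x^*\rangle\le\langle u^*,x^*-\bar x^k\rangle\le\|u^*\|\operatorname{dist}(\bar x^k,\Omega).\tag{3.4}$$

Thus $\|\bar x^k\|^2\le\|\bar x^k\|\|x^*\|+\delta_k(1+\|\bar x^k\|)$, where $\delta_k=\kappa\|u^*\|\varepsilon_k/\lambda_k\to0$. It follows that $\limsup_k\|z^k\|=\limsup_k\|\bar x^k\|\le\|x^*\|$. By (a), the only accumulation point of the bounded sequence $\{z^k\}$ is $x^*$. □

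**Remark 3.7.** Take $\lambda_k=0$ and $\varepsilon_k=1/r_k=(2n)^{-2^k}$. Summing the bounds of Lemma 3.5 shows that the first $k$ iterations together use $O(n^2\ln(1/\varepsilon_k))$ subproblems, or $O(n\ln(1/\varepsilon_k))$ in the $n$-constraint variant. The constants are absolute.

**Remark 3.8.** In the $n$-constraint variant, under the hypotheses of (c), one can output actual subproblem solutions. Apply (2.1) to each $x_i$ and average. This gives (3.4) with $\lambda_k\sum_it_i\langle x_i,x_i-x^*\rangle$ on the left. Since $\bar x^k\to x^*$, we get

$$\sum_it_i\|x_i-\bar x^k\|^2\le\langle\bar x^k,x^*-\bar x^k\rangle+o(1)\to0 .$$

So the point $x_i$ of iteration $k$ nearest to $z^k$ also converges to $x^*$.

## 4 Lower bounds and a counterexample

For $I\subset Y$ let $\Omega(I)=\{x\mid g(x,y)\le0\ \forall y\in I\}$. An *$m$-method* is a deterministic method that knows $g$ completely and may perform any computation, but learns about $T$ only through *calls*. In a call it chooses $I$ with $|I|\le m$, a radius $r\ge1$ and $\lambda\ge0$. It receives some solution $x$ of $VIP(T+\lambda\,\mathrm{Id},\Omega(I)\cap X_r)$, together with a corresponding $u\in T(x)$. The method must work whichever solutions are returned.

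For affine constraints, cuts coincide with constraints. In that case (ROAS) is an $(n-1)$-method and its variant is an $n$-method.

Both lower bounds use operators $T_K=\partial\operatorname{dist}(\cdot,K)$, where $K$ is a polytope meeting $\Omega$ in exactly one point. That point is the unique solution of $VIP(T_K,\Omega)$. Since $T_K$ is the subdifferential of a finite convex function, $(H_0)$ and $(H_1)$ hold. For $x\in K$, the set $T_K(x)$ is the intersection of $N_K(x)$ with the unit ball, so it contains $0$.

**Proposition 4.1.** *Let $n\ge2$. No $(n-2)$-method generates a sequence with $\operatorname{dist}(z^k,S^*)\to0$ for all problems with finitely many affine constraints that satisfy $(H_0)$ and $(H_1)$.*

**Proof.** Let $Y=\{1,\dots,n-1\}$ and $g(x,i)=1-x_i$. Write $e_I=\sum_{i\in I}e_i$, where the $e_i$ are the coordinate vectors. Put

$$K_\pm=\operatorname{conv}\big(\{e_I\mid I\subsetneq Y\}\cup\{e_Y\pm e_n\}\big).$$

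The function $x_1+\dots+x_{n-1}$ is at least $n-1$ on $\Omega$. It equals $n-1$ at $e_Y\pm e_n$ and is at most $n-2$ at the other generators. Hence $K_\pm\cap\Omega=\{e_Y\pm e_n\}$.

If $|I|\le n-2$, then $e_I$ lies in $K_+\cap K_-\cap X_1$ and is the least-norm point of $\Omega(I)$. So $(x,u)=(e_I,0)$ is a valid answer for both $T_{K_+}$ and $T_{K_-}$, for all $r\ge1$ and $\lambda\ge0$. With these answers the method produces the same sequence for two problems whose unique solutions differ. □

Call $z$ an *$\varepsilon$-solution* if

$$G(z)\le\varepsilon,\qquad\langle u,z-x\rangle\le\varepsilon\|u\|\quad\forall x\in\Omega\cap X_1,\ u\in T(x).\tag{4.1}$$

If $\Omega\cap X_1\ne\emptyset$, Lemma 3.5 shows that one iteration of the $n$-constraint variant, with $r=1$ and $\lambda=0$, finds such a point. It uses at most $N(1,\varepsilon)$ calls, which is $O(n\ln(1/\varepsilon))$ for $n\ge2$ and $\varepsilon\le1/n$.

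The next theorem shows that, for small $\varepsilon$, even polynomially many constraints per call can save at most a factor $O(\ln n)$. The proof uses a resisting oracle in the sense of [18].

**Theorem 4.2.** *Let $n\ge3$, $m\ge1$ and $0<\varepsilon\le(nm)^{-18}$. There is a finite family of affine constraints with $\Omega\cap X_1\neq\emptyset$ that has the following property. Every $m$-method that uses $\lambda=0$, and finds an $\varepsilon$-solution for all maximal monotone $T$ satisfying $(H_0)$ and $(H_1)$, makes in the worst case at least*

$$\frac{n\ln(1/\varepsilon)}{108\ln(nm)}$$

*calls.*

**Proof.** *Parameters.* Let $d=\lfloor(n-1)/2\rfloor\ge n/4$. Write points as $(s,\tau)\in(\mathbb R^2)^d\times\mathbb R$. If $n$ is even, the remaining coordinate is absent from the constraints and is zero at all points constructed below.

Let $\Xi$ consist of $m+1$ equally spaced points on the unit circle. Their least distance $\sigma=2\sin(\pi/(m+1))$ lies in $[2/m,2]$. Put $\gamma=\sigma^2/(40d)$. Then

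$$\gamma\le1/(10d),\qquad4\gamma\le\sigma/5,\qquad1/\gamma\le5nm^2\le(nm)^3 .$$

Let $\Lambda=\ln(1/\varepsilon)/(3\ln(1/\gamma))\ge2$ and $J=\lfloor\Lambda\rfloor-1\ge\Lambda/3$. Then $\varepsilon\le\gamma^{3J+3}$, and $N:=dJ$ is at least the claimed bound.

*The constraints.* For a word $\xi$ over $\Xi$ of length $|\xi|\le N$, let $c(\xi)\in(\mathbb R^2)^d$ have $i$-th block

$$\sum_{b\ge0:\ bd+i\le|\xi|}\gamma^{b+1}\xi_{bd+i}\qquad(i=1,\dots,d).$$

If two words first differ at position $bd+i$, with $1\le i\le d$, their $i$-th blocks show that

$$\|c(\xi)-c(\eta)\|\ge\gamma^{b+1}(\sigma-4\gamma)\ge\gamma^{b+1}\sigma/2.\tag{4.2}$$

Take $Y=\Xi^N$ and

$$g((s,\tau),\eta)=2\langle c(\eta),s\rangle-\|c(\eta)\|^2-\tau .$$

If $|\xi|=bd+i<N$ with $1\le i\le d$, put $\rho(\xi)=\gamma^{2b+2}(d-i+\sigma^2/2)$. If $|\xi|=N$, put $\rho(\xi)=0$. Define $x(\xi)=(c(\xi),\|c(\xi)\|^2-\rho(\xi))$, so that

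$$g(x(\xi),\eta)=\rho(\xi)-\|c(\eta)-c(\xi)\|^2 .$$

We have $\|c(\xi)\|^2\le4d\gamma^2\le1/25$ and $\rho(\xi)\le1/50$. Hence $\|x(\xi)\|\le1/2$, and every constraint has gradient of norm at most $2$. For $\eta\in Y$ we have $x(\eta)\in\Omega$ and $g(x(\eta),\eta)=0$.

We claim that, for $1\le|\xi|<N$ and $\eta\in Y$,

$$g(x(\xi),\eta)\ge\gamma^{2J+1}\ \text{ if $\eta$ extends $\xi$},\qquad g(x(\xi),\eta)\le0\ \text{ otherwise}.\tag{4.3}$$

Let $|\xi|=bd+i$ and $h=\gamma^{b+1}$. If the words differ among the first $bd$ letters, (4.2) gives $\|c(\eta)-c(\xi)\|\ge h\sigma/(2\gamma)\ge10dh$. Since $\rho(\xi)\le(d+1)h^2$, the claim holds in this case.

Otherwise, the $l$-th block of $(c(\eta)-c(\xi))/h$ equals $\eta_{bd+l}-\xi_{bd+l}$ for $l\le i$ and $\eta_{bd+l}$ for $l>i$, up to an error of norm at most $2\gamma$. Each error changes the squared norm of its block by at most $10\gamma$. Thus $\|c(\eta)-c(\xi)\|^2/h^2$ is within $10d\gamma=\sigma^2/4$ of

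$$d-i+\sum_{l\le i}\|\eta_{bd+l}-\xi_{bd+l}\|^2 .$$

The sum is $0$ if $\eta$ extends $\xi$, and is at least $\sigma^2$ if not. Since $h^2\sigma^2/4\ge\gamma^{2J+1}$, (4.3) follows.

*The operators.* For $\eta\in Y$, let $K_\eta$ be the convex hull of the points $x(\xi)$, where $\xi$ runs over the nonempty prefixes of $\eta$, including $\eta$ itself. By (4.3), $K_\eta\cap\Omega=\{x(\eta)\}$.

Let $z$ be an $\varepsilon$-solution for $T_{K_\eta}$. By (4.1), $\langle u,z-x(\eta)\rangle\le\varepsilon$ for all $u\in N_{K_\eta}(x(\eta))$ with $\|u\|\le1$. So $z-x(\eta)$ is within $\varepsilon$ of the tangent cone of $K_\eta$ at $x(\eta)$. That is,

$$z=x(\eta)+\sum_\xi t_\xi\,(x(\xi)-x(\eta))+\zeta,\qquad t_\xi\ge0,\quad\|\zeta\|\le\varepsilon,$$

where the sum runs over the proper nonempty prefixes of $\eta$. By (4.3),

$$\varepsilon\ge g(z,\eta)\ge\gamma^{2J+1}\sum_\xi t_\xi-2\varepsilon .$$

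Hence $\|z-x(\eta)\|\le4\varepsilon\gamma^{-2J-1}\le4\gamma^{J+2}$. By (4.2), the points $x(\eta)$ with $\eta\in Y$ are at least $\gamma^J\sigma/2>8\gamma^{J+2}$ apart. So no point is an $\varepsilon$-solution for two different $\eta$.

*The answers.* Start with the empty word $\xi$. At each of the first $N-1$ calls, the set $I$ contains at most $m$ words, while $\xi$ has $m+1$ one-letter extensions. Replace $\xi$ by an extension that is a prefix of no word in $I$, and answer $(x(\xi),0)$.

By (4.3), $x(\xi)\in\Omega(I)\cap X_1$. So the answer is valid for every $T_{K_\eta}$ with $\eta$ extending $\xi$. If the method stops after fewer than $N$ calls, at least two words $\eta$ are consistent with all the answers, and the output is wrong for one of them. □

Finally, we show that Theorem 3.6(b) fails for (OAS), even under all the hypotheses of [4]. Given a finite set $Y^k\subset Y$, that scheme takes a solution $x^k$ of $VIP(T,\Omega(Y^k))$. With exact auxiliary problems, it stops if $x^k\in\Omega$, and otherwise adds to $Y^k$ a maximizer of $g(x^k,\cdot)$. The nonempty set $Y^1$ is arbitrary when no $g(\cdot,y)$ is level-bounded.

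**Example 4.3.** On $\mathbb R^2$ let $T(x)=(x_2-e^{-x_1},\,x_2-x_1)$. Then

$$\langle T(x)-T(x'),x-x'\rangle=(e^{-x_1'}-e^{-x_1})(x_1-x_1')+(x_2-x_2')^2 .$$

So $T$ is continuous and strictly monotone. It is therefore maximal monotone and satisfies $(H_1)$. Put $\omega=(2,-2)$, $x^k=(k^2,k)$ and

$$\alpha_k(x)=\langle T(x^k),x^k-x\rangle\quad(k\ge1),\qquad\beta_k(x)=2kx_2-x_1-k^2+1\quad(k\ge0).$$

Direct computation, using $k-e^{-k^2}\ge k/2$, gives

$$\begin{aligned}
\alpha_k(x^j)&=-(j-k)\big[(k-e^{-k^2})(j+k)+k-k^2\big]\le0\qquad(j\ge k),\\
\alpha_k(\omega)&=-k^2-(k^2-2)e^{-k^2}<0,\\
\beta_k(x^j)&=1-(j-k)^2,\qquad\beta_k(\omega)<0 .
\end{aligned}$$

Choose $\delta_k>0$ with $|\delta_k\alpha_k(x)|\le(1+\|x\|)/k$ for all $x$. On the compact set $Y=\{-2,-1,0\}\cup\{1/k\mid k\ge1\}$ define

$$g(x,-2)=|x_2+2|,\qquad g(x,-1)=|x_1-2|,\qquad g(x,0)=0,$$

$$g(x,1/k)=\max\{0,\ \delta_k\alpha_k(x),\ 2k^2\beta_{k-1}(x)\}.$$

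These functions are convex. On each bounded set, $\beta_{k-1}<0$ for large $k$. So $g(\cdot,1/k)\to0$ locally uniformly, and $g$ is continuous. We have $\Omega=S^*=\{\omega\}$, so $(H_0)$ holds.

Each $g(\cdot,y)$ vanishes on a half-line; for $y=1/k$ it vanishes on $\omega+\mathbb R_+(1,0)$. Thus none is level-bounded, and $Y^1=\{1\}$ is admissible.

Suppose $Y^k=\{1,1/2,\dots,1/k\}$. Then $x^k\in\Omega(Y^k)\subset\{\alpha_k\le0\}$, so $x^k$ solves the subproblem. It is the only solution, by strict monotonicity. Moreover $g(x^k,1/(k+1))\ge2(k+1)^2$, while every other constraint is at most $k^2+k+2$ at $x^k$. Hence the scheme does not stop, and it adds $1/(k+1)$. By induction its iterates are $x^k=(k^2,k)$, which have no accumulation point.

The gap in [4] lies in the use of its inequality (3.16). That inequality is a lower limit over all directions, and it does not control $g(x^k,y)/\|x^k\|$ along the iterates.

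## 5 Concluding remarks

Under $(A_0)$ and $(A_1)$, Theorem 3.6 accommodates both modifications proposed in [4], linearization and constraint dropping. Proposition 4.1 shows that dropping cannot go further for methods that see $T$ only through these subproblems. The lower bounds do not concern methods that evaluate $T$ directly or that form aggregated constraints as in [9].

Our counts refer to subproblems and auxiliary problems, and we make no claim about arithmetic cost. Centroids are expensive to compute, and the linear programs in Procedure A may hold as many cuts as the bound in Lemma 3.3.

Two gaps remain in the number of subproblems. With $n$ constraints, the upper and lower bounds differ by a factor of order $\ln n$. With $n-1$ constraints, we do not know whether the additional factor $n$ in Lemma 3.5 is necessary.
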